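# Replacing Locally Covert Queries by Random Examples When a Majority of Servers Collude

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $t$-out-of-$k$ covert algorithm spreads its queries to a function $f$ over $k$ servers, so that the view of any $t$ servers can be simulated from random examples of $f$. Holmgren and Jawale gave a $(k-1)$-out-of-$k$ covert Goldreich-Levin algorithm, whose advantage over a coalition is computational. We ask whether a covert algorithm can have an *information-theoretic* advantage, by deciding something about $f$ that polynomially many examples leave undetermined. With two servers it can, and the gap is exponential.

We prove that for $k\ge 3$ the gap is only polynomial. Suppose that a $(k-1)$-out-of-$k$ covert algorithm makes $q$ adaptive queries to $f:\mathbb F_2^n\to\{-1,1\}$, and that its simulator uses $s$ examples and has statistical error at most $\eta/(20ks)$. Then its acceptance probability can be estimated to within $\eta$ from $n\cdot\mathsf{poly}(k,q,s,1/\eta)$ random examples. The same holds for every $t>k/2$, with a polynomial of degree $O(k/(2t-k))$. The linear dependence on $n$ is optimal for $k/2<t<k$, and it fails for every $1\le t\le k/2$. These results are unconditional.

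Our main tool is an inverse theorem. An algorithm that is covert against a majority can notice a change in $f$ only if the change correlates with a member of a small dictionary, which plays the part that parities play in the Goldreich-Levin algorithm.

## 1 Introduction

At ITC 2023, Holmgren and Jawale [HJ23] studied a client who divides its experiments on an unknown function $f$ among $k$ laboratories. The client wants any $t$ laboratories that pool their records to obtain nothing beyond random examples $(x,f(x))$. For constant $k$, they showed that the client can find the heavy Fourier coefficients of $f$ in polynomial time, even when $t=k-1$.

Their simulation is perfect, so it holds against unbounded coalitions. Still, an unbounded coalition can find the same coefficients, since $O(n/\tau^2)$ examples determine all of them to within $\tau$. One might hope for algorithms that do better, perhaps for other tasks. This raises the following question.

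> *Can a locally covert algorithm decide something about $f$ that an unbounded adversary cannot decide from polynomially many random examples?*

With one server it cannot. As noted in [HJ23], the adversary can sample coins consistent with the transcript and finish the computation itself. That argument breaks once part of the transcript is hidden, and with two servers its conclusion is false. The client can send a random $x$ to one server and $x+e_1$ to the other, and so test whether $f$ ignores its first bit. This task needs $\Omega(2^{n/2})$ random examples.

The main step in [HJ23] replaces such pairs by $k$-tuples in which every $k-1$ entries are jointly uniform. We show that the exponential advantage cannot survive this step, however the queries are chosen.

**Previous Work** Three lines of work bear on the question. We write $N=2^n$ for the size of the domain.

1. The covert learners of [IKOS19, CK21, HJ23] look for hypotheses with short descriptions. For such tasks a union bound already shows that few examples suffice. It says nothing about general testing or estimation tasks. Anand, Caro, Karchmer, and Mutreja [ACKM25] obtain unconditional advantages in other models, which use statistical queries or quantum oracles.

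2. Goldreich and Ron [GR16] converted proximity oblivious testers with $q$ individually uniform queries into testers using $O(N^{1-1/q})$ samples. Following [FLV15], Dall'Agnol, Gur, and Lachish [DGL21] handled all robust adaptive algorithms with $N^{1-1/O(q^2\log^2 q)}$ samples. These bounds are exponential in $n$, and they give no saving once $q\ge n$.

3. Three pairwise independent queries resemble a check in a two-query locally decodable code, and binary codes of this kind have dimension $O(\log N)$ [KdW04]. A covert algorithm, however, may send many queries to each server. If a server's answers are treated as one symbol, the bound loses a factor exponential in $q$. For general decodable codes a superpolynomial loss is unavoidable [DG16]. Bhattacharyya, Gopi, and Tal [BGT17] avoid the loss for zero-error locally correctable codes, but a covert algorithm need not correct any symbol.

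### 1.1 Our Contributions

Our main result, Theorem 5.1, concerns Boolean functions and any $t>k/2$. Consider a $t$-out-of-$k$ covert algorithm with $q$ queries, whose simulator uses $s$ examples and has statistical error at most $\eta/(20ks)$. We estimate its acceptance probability to within $\eta$ from
$$n\cdot(kqs/\eta)^{O(k/(2t-k))}$$
random examples. The exponent is an absolute constant when $t=k-1$ and $k\ge3$. The queries may be adaptive, and the simulator may filter and rearrange its examples in any way. In fact we construct one model of $f$ that serves exponentially many covert algorithms at once.

Section 6 shows that a majority is the exact threshold for a bound linear in $n$. When $k$, $q$ and $s$ are constant, the number of examples needed in the worst case is as follows.

| Coalition size | Examples needed |
|---|---|
| $t=1<k$ | $\Omega(2^{n/2})$ |
| $2\le t\le k/2$ | $\Omega(n^d)$, where $d=\lfloor (k-2)/(t-1)\rfloor\ge2$ |
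| $k/2<t<k$ | $\Theta(n)$ |

This limits how far [HJ23] can be improved. For constant $k\ge3$, their subroutine for measuring Fourier weight distinguishes a parity from a random function with $O(1)$ queries, a task that needs $\Omega(n)$ examples. By the last row, this saving is optimal up to a constant factor. The subroutine also has no higher-order analogue. For polynomials of degree $2\le d\le n^{1/3}$, the same task needs $kqs\ge n^{\Omega(d)}$ (Corollary 6.3), although $O(2^d)$ ordinary queries suffice.

We do not know whether the gap is polynomial for constant $k$ and $2\le t\le k/2$, or for functions with long outputs.

**Techniques** Let $c$ be our current model of $f$. We expand the acceptance probability around $c$ as a polynomial in $f-c$, and we split the servers into three groups *separately for each monomial*. The majority condition lets us find a group that holds a fixed fraction of the monomial's variables and may collude with either of the other two groups.

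At degree $j$, adaptivity and the freedom of the simulator cost a factor exponential in $j$. Our choice of group gives a gain that is also exponential in $j$. Only the bases of the two exponentials have to be compared, which is why the final bound is polynomial in $q$.

The matrix estimate follows the spectral proofs of the two-query bound (see [BNR12]). The model is built by the boosting argument of [TTV09], with tests that depend on the current model as in [DKRRY21].

**Computational Consequences** Suppose that the algorithm runs in polynomial time, $s$ is polynomial, the error is negligible, and $k/(2t-k)$ is bounded. Appendix A shows that the estimate can then be computed in polynomial space from polynomially many examples. Hence a superpolynomial advantage over random examples in any decision task, even an advantage in running time, implies $\mathsf P\ne\mathsf{PSPACE}$. Similarly, verifiers that read a proof in this covert way recognize only languages in $\mathsf{PSPACE}$, whereas unrestricted verifiers recognize all of $\mathsf{NEXP}$ [BFL91].

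## 2 Locally Covert Algorithms

Let $\Omega=\mathbb F_2^n$ and $N=2^n$. A function is *Boolean* if its values lie in $\{-1,1\}$, and *bounded* if they lie in $[-1,1]$. An *example* of $f$ is a pair $(x,f(x))$ with $x$ uniform in $\Omega$.

We consider randomized algorithms $L$ with $k$ oracles, all implementing the same Boolean function $f$ on $\Omega$. We call $L$ a *$q$-query algorithm* if it always makes at most $q$ queries in total. Any explicit input to $L$ is regarded as fixed. We assume $q,s\ge1$ throughout.

**Definition 2.1** (Local Covertness, after [HJ23]). *For $S\subseteq[k]$, let $\mathsf{View}^f_S(L)$ consist of the lists of pairs $(x,f(x))$ that $L$ exchanges with the oracles in $S$. We say that $L$ is* $t$-out-of-$k$ covert with $s$ examples and error $\epsilon$ *if every $S$ with $|S|\le t$ has a simulator with the following property. For every Boolean $f$, its output on $s$ independent examples of $f$ is within statistical distance $\epsilon$ of $\mathsf{View}^f_S(L)$.*

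We do not require the simulator to be efficient, and we let it know the input of $L$. So every algorithm that is perfectly or statistically covert in the sense of [HJ23] satisfies this definition, with $s$ at most the running time of its simulator.

**Definition 2.2** (Acceptance Probability). *If $L$ outputs a bit, let $p_L(f)$ be the probability that it outputs $1$. A* rounding *of a bounded function $c$ is a random Boolean function whose values are independent and have means $c(x)$. We define $p_L(c)$ as the expectation of $p_L$ on a rounding of $c$.*

Let $Q_S$ be the set of points sent to the oracles in $S$, and let $Q=Q_{[k]}$. The next lemma is our only use of covertness. It rests on the fact that a simulator cannot safely report a value that it has not seen.

**Lemma 2.3.** *Let $L$ be $t$-out-of-$k$ covert with $s$ examples and error $\epsilon$, and let $|S|\le t$. For every Boolean $f$ and every collection $\mathcal B$ of nonempty subsets of $\Omega$,*
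$$\Pr[\,B\subseteq Q_S\text{ for some }B\in\mathcal B\,]\le 5s\epsilon+\sum_{B\in\mathcal B}(s/N)^{|B|}.$$

*Proof.* Let $R$ be the set of points in the simulator's examples. Let $E$ be the event that its output contains a pair $(x,f(x))$ with $x\notin R$. We first show that $\Pr[E]\le4s\epsilon$.

Obtain $f'$ by flipping each value of $f$ independently with probability $1/(2s)$. Run the simulator on $f'$ with the same points and coins. Fix points and coins for which $E$ occurs, and fix a witness $x$. With probability at least $\frac12\cdot\frac1{2s}$, the function $f'$ agrees with $f$ on $R$ and differs from it at $x$. In that case the simulator's output on $f'$ contains a pair inconsistent with $f'$. A real view never contains such a pair, so for each fixed $f'$ this has probability at most $\epsilon$. Hence $\Pr[E]/(4s)\le\epsilon$.

Now consider the event that, for some $B\in\mathcal B$, the view contains $(x,f(x))$ for all $x\in B$. In the simulation, this implies that $E$ occurs or that some $B\in\mathcal B$ lies in $R$. We have $\Pr[B\subseteq R]\le(s/N)^{|B|}$, and passing to the real view adds at most $\epsilon$. □

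## 3 Analytic Preliminaries

For functions on $\Omega^m$ we write $\langle g,h\rangle=\mathbb E_x[g(x)h(x)]$ and $\|g\|=\langle g,g\rangle^{1/2}$. For $h:\Omega\to\mathbb R$ and $B\subseteq\Omega$, let
$$h^B=\prod_{x\in B}h(x),\qquad h^{\otimes m}(x_1,\dots,x_m)=h(x_1)\cdots h(x_m).$$
Note that $\langle g^{\otimes m},h^{\otimes m}\rangle=\langle g,h\rangle^m$. The operator norm of a matrix is denoted by $\|\cdot\|_{\rm op}$.

**Proposition 3.1** (Schur's Test). *If every row of a real matrix $A$ has $\ell_1$ norm at most $R_1$, and every column has $\ell_1$ norm at most $R_2$, then $\|A\|_{\rm op}\le\sqrt{R_1R_2}$.*

The next lemma is the argument behind the Johnson bound, applied to tensor powers.

**Lemma 3.2** (Dictionaries). *Let $\kappa:\Omega^m\to[-1,1]$, where $m\ge1$, and let $0<\tau<1$. There is a set $G$ of at most $2\tau^{-2m}$ bounded functions on $\Omega$ with the following property. If $h$ is bounded and $\langle\kappa,h^{\otimes m}\rangle>\tau^m$, then $|\langle h,g\rangle|\ge\tau^2/2$ for some $g\in G$.*

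*Proof.* Let $H$ be the set of bounded $h$ with $\langle\kappa,h^{\otimes m}\rangle>\tau^m$. Suppose that $g_1,\dots,g_r\in H$ satisfy $|\langle g_i,g_j\rangle|<\tau^2/2$ for all $i\ne j$. By Cauchy-Schwarz,
$$\tau^{2m}<\Big\|\frac1r\sum_i g_i^{\otimes m}\Big\|^2=\frac1{r^2}\sum_{i,j}\langle g_i,g_j\rangle^m\le\frac1r+\frac{\tau^{2m}}2 .$$
So $r<2\tau^{-2m}$. Let $G$ be a maximal family of this kind. For $h\in H\setminus G$ the conclusion follows from maximality. For $h\in G$ we take $g=h$, since $\|h\|^m\ge\langle\kappa,h^{\otimes m}\rangle>\tau^m$. □

The following lemma is standard [TTV09, DKRRY21]. We include the proof because Appendix A uses its details.

**Lemma 3.3** (Boosting). *Suppose that each bounded $c$ is assigned a set $G(c)$ of at most $W$ bounded functions, and let $\delta,\beta\in(0,1/2]$. There is an algorithm that draws $O(\delta^{-4}\log(W/\delta\beta))$ examples of a Boolean $f$ and outputs a bounded $c$ such that, with all but $\beta$ probability,*
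$$|\langle f-c,g\rangle|<\delta\quad\text{for all }g\in G(c).$$

*Proof.* Start with $c=0$, and run for at most $\lfloor4/\delta^2\rfloor+1$ rounds. In each round, use $O(\delta^{-2}\log(W/\delta\beta))$ fresh examples to estimate $\langle f-c,g\rangle$ for all $g\in G(c)$. By Hoeffding's inequality, with all but $\beta$ probability every estimate in every round has error at most $\delta/4$. Assume that this happens.

If all estimates have magnitude below $3\delta/4$, output $c$, which is then as required. Otherwise take a $g$ whose estimate has magnitude at least $3\delta/4$, and let $\sigma$ be the sign of that estimate. Replace $c$ by $c+\sigma\delta g/2$, clipped pointwise to $[-1,1]$.

We have $\sigma\langle f-c,g\rangle\ge\delta/2$, and clipping cannot increase the distance to $f$. So the update lowers $\|f-c\|^2$ by at least $\delta^2/2-\delta^2/4=\delta^2/4$. This quantity starts at $1$, so there are at most $4/\delta^2$ updates. □

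## 4 An Inverse Theorem for Covert Algorithms

In this section $k/2<t\le k$ and $0<\eta\le1/2$. We set
$$\ell=\Big\lceil\frac{k}{2t-k}\Big\rceil,\qquad \tau=\Big(\frac{\eta^2}{1536\,k^2q^3s}\Big)^{\ell}. \tag{1}$$
The following proposition is the main step of the paper.

**Proposition 4.1.** *Suppose that we are given:*

- *a $q$-query algorithm $L$ that outputs a bit and is $t$-out-of-$k$ covert with $s$ examples and error $\epsilon\le\eta/(20ks)$; and*
- *a bounded function $c$ on $\Omega$.*

*Then there is a list of at most $kq^3$ functions $\kappa:\Omega^m\to[-1,1]$, each with its own arity $1\le m\le2qn$, with the following property. If $f$ is Boolean and $|p_L(f)-p_L(c)|>\eta$, then $h=(f-c)/2$ satisfies*
$$\langle\kappa,h^{\otimes m}\rangle>\tau^m$$
*for some $\kappa$ on the list.*

*Proof.* A *transcript* $T$ records each query of an execution, the oracle that received it and the answer, followed by the output. For $x\in Q(T)$, let $y_x$ be the answer at $x$. Let $w(T)$ be the probability, over the coins of $L$, that $L$ produces $T$ when it is fed the answers in $T$. When $L$ runs on a rounding of a bounded function $g$, the transcript $T$ has probability
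$$w(T)\prod_{x\in Q(T)}\frac{1+y_xg(x)}2. \tag{2}$$
Let $\theta=1/(2q)$, and let $\nu$ be the distribution (2) for $g=(1-\theta)c$. We also set
$$K=\frac{8kqs}{\eta},\qquad D=8q^2K,\qquad \rho=\frac{\eta}{12kD},$$
so that $\tau=(\rho/2)^\ell$.

*Step 1: Discarding popular query sets.* This step is a form of the spreadness argument used for sunflowers (see [ALWZ21]). Number the oracles modulo $k$, and let $I_i=\{i,\dots,i+t-1\}$. Call a nonempty $B\subseteq\Omega$ *$i$-popular* if
$$\nu[B\subseteq Q_{I_i}]>(K/N)^{|B|}.$$
Call $T$ *good* if there is no $i$ for which $Q_{I_i}(T)$ contains an $i$-popular set. Then for all $i$ and all nonempty $B$,
$$\nu[\,T\text{ is good and }B\subseteq Q_{I_i}(T)\,]\le(K/N)^{|B|}, \tag{3}$$
because the left side is zero when $B$ is $i$-popular.

The set $Q(T)$ has at most $q^j$ subsets of size $j$. Therefore
$$\sum_{B\ i\text{-popular}}(s/N)^{|B|}\le\sum_{B\neq\emptyset}(s/K)^{|B|}\,\nu[B\subseteq Q_{I_i}]\le\sum_{j\ge1}(sq/K)^j\le\frac{\eta}{4k}.$$
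Apply Lemma 2.3 to each of the $k$ sets $I_i$. On every Boolean function, the transcript fails to be good with probability at most $k(5s\epsilon+\eta/(4k))\le\eta/2$.

Let $\tilde p(g)$ be the sum of (2) over the good accepting transcripts. We have shown that $0\le p_L-\tilde p\le\eta/2$ on Boolean functions. By averaging, the same holds on bounded functions. So the hypothesis on $f$ gives
$$|\tilde p(f)-\tilde p(c)|>\eta/2. \tag{4}$$

*Step 2: Expanding around $c$.* We have $(1+y_xf(x))/2=(1+y_xc(x))/2+y_xh(x)$. Expanding the product in (2) gives
$$\tilde p(f)-\tilde p(c)=\sum_{T\text{ good, accepting}}\ \ \sum_{\emptyset\ne B\subseteq Q(T)}\alpha(T,B)\,h^B, \tag{5}$$
where
$$\alpha(T,B)=w(T)\prod_{x\in B}y_x\prod_{x\in Q(T)\setminus B}\frac{1+y_xc(x)}2 .$$
The factor of $\nu(T)$ at $x$ is $\pi_x=(1-\theta)\frac{1+y_xc(x)}2+\frac\theta2$. Hence $1\le4q\pi_x$ and $\frac{1+y_xc(x)}2\le\frac{\pi_x}{1-\theta}$. Since $(1-\theta)^q\ge1/2$, it follows that
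$$|\alpha(T,B)|\le2(4q)^{|B|}\,\nu(T). \tag{6}$$

*Step 3: Splitting each monomial.* Starting from $i$, cut the cycle of oracles into consecutive intervals $J_i,J_i',J_i''$ of lengths $2t-k$, $k-t$ and $k-t$. Then
$$J_i\cup J_i'=I_i\qquad\text{and}\qquad J_i\cup J_i''=I_{i+t}.$$
Consider a pair $(T,B)$ in (5), and assign each point of $B$ to the first oracle that received it. Each oracle lies in exactly $2t-k$ of the $k$ intervals $J_i$. So some $J_i$ is assigned at least $|B|/\ell$ points, and we take the least such $i\in[k]$.

Let $Z,X,Y$ be the parts of $B$ assigned to $J_i,J_i',J_i''$ respectively. Then
$$Z\cup X\subseteq Q_{I_i}(T)\qquad\text{and}\qquad Z\cup Y\subseteq Q_{I_{i+t}}(T). \tag{7}$$
The *type* of $(T,B)$ is $(i,a,b,b')=(i,|Z|,|X|,|Y|)$, and its *degree* is $j=a+b+b'$. We have $a\ge1$ and $j\le\min(q,\ell a)$. There are at most $kj^2$ types of degree $j$, and so at most $kq^3$ types in all.

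*Step 4: Bounding one type.* Fix a type. For each set $Z$ of size $a$, define a matrix $A_Z$ with rows indexed by the sets $X$ of size $b$ and columns indexed by the sets $Y$ of size $b'$. The entry $A_Z(X,Y)$ is the sum of $\alpha(T,B)$ over the pairs of this type in (5) whose parts are $Z,X,Y$.

A row whose index $X$ meets $Z$ is zero. For any other row, (7) shows that only good transcripts with $Z\cup X\subseteq Q_{I_i}(T)$ contribute. Each contributes for at most $q^{b'}$ sets $Y$. So by (6) and (3),
$$\sum_Y|A_Z(X,Y)|\le2(4q)^jq^{b'}(K/N)^{a+b}\le D^jN^{-a-b}.$$
In the same way, using $I_{i+t}$, each column has $\ell_1$ norm at most $D^jN^{-a-b'}$. By Proposition 3.1, the matrix
$$M_Z=D^{-j}N^{a+(b+b')/2}A_Z$$
has operator norm at most $1$.

Fix an ordering of $\Omega$. For $z\in\Omega^a$, let $M_z=M_Z$ if $z$ lists a set $Z$ in strictly increasing order, and let $M_z=0$ otherwise. Define
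$$M(h)=\mathop{\mathbb E}_{z\in\Omega^a}\big[h^{\otimes a}(z)M_z\big]=N^{-a}\sum_Zh^ZM_Z .$$
The function $h$ is bounded, so the vectors $u=(h^X)_X$ and $v=(h^Y)_Y$ have Euclidean lengths at most $N^{b/2}$ and $N^{b'/2}$. The contribution of our type to (5) therefore has magnitude
$$\Big|\sum_Zh^Z\,u^{\mathsf T}A_Zv\Big|\le D^j\,\|M(h)\|_{\rm op}.$$
Suppose that every type had $\|M(h)\|_{\rm op}\le\rho^j$. Since $j^2\le3^j$, the magnitude of (5) would be at most
$$\sum_{j\ge1}kj^2(D\rho)^j\le k\sum_{j\ge1}\Big(\frac\eta{4k}\Big)^j\le\frac\eta2 .$$
This contradicts (4). So some type satisfies
$$\|M(h)\|_{\rm op}>\rho^j. \tag{8}$$

*Step 5: Taking a trace.* For each type, let $m=2an$, and define $\kappa$ on $(\Omega^a)^{2n}=\Omega^m$ by
$$\kappa(z_1,\dots,z_{2n})=N^{-b}\operatorname{tr}\big(M_{z_1}M_{z_2}^{\mathsf T}\cdots M_{z_{2n-1}}M_{z_{2n}}^{\mathsf T}\big).$$
The product has at most $N^b$ rows and operator norm at most $1$, so $|\kappa|\le1$. These functions form our list. None of them depends on $f$. For a type satisfying (8),
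$$\begin{aligned}
\langle\kappa,h^{\otimes m}\rangle&=N^{-b}\operatorname{tr}\big((M(h)M(h)^{\mathsf T})^n\big)&&\text{(linearity)}\\
&\ge2^{-jn}\,\|M(h)\|_{\rm op}^{2n}&&(b\le j)\\
&>(\rho/2)^{2jn}&&\text{(by (8))}\\
&\ge\tau^m&&(j\le\ell a).
\end{aligned}$$
□

Applying Lemma 3.2 to each function on the list, and recalling that $f-c=2h$, gives the inverse theorem.

**Corollary 4.2** (Inverse Theorem). *For $L$ and $c$ as in Proposition 4.1, there is a set $G_L(c)$ of at most $2kq^3\tau^{-4qn}$ bounded functions with the following property. Every Boolean $f$ with $|p_L(f)-p_L(c)|>\eta$ has $|\langle f-c,g\rangle|\ge\tau^2$ for some $g\in G_L(c)$.*

## 5 Replacing Queries by Examples

The dictionary in Corollary 4.2 is small enough for all of its correlations with $f$ to be measured from examples. This gives our main theorem.

**Theorem 5.1** (Examples Replace Covert Queries). *Let $k/2<t\le k$. There is a computationally unbounded algorithm that when given:*

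- *an accuracy parameter $0<\eta\le1/2$,*
- *a confidence parameter $0<\beta\le1/2$,*
- *a finite family $\mathcal A$ of $q$-query algorithms with one-bit outputs, each $t$-out-of-$k$ covert with $s$ examples and error at most $\eta/(20ks)$, and*
- *random examples of a function $f:\mathbb F_2^n\to\{-1,1\}$,*

*draws at most*
$$\Big(n+\log\frac{|\mathcal A|}\beta\Big)\cdot\Big(\frac{kqs}\eta\Big)^{O(k/(2t-k))}$$
*examples and outputs a bounded function $c$ such that, with all but $\beta$ probability,*
$$|p_L(f)-p_L(c)|\le\eta\quad\text{for every }L\in\mathcal A .$$
*The constant in the exponent is absolute.*

*Proof.* Apply Lemma 3.3 with $G(c)=\bigcup_{L\in\mathcal A}G_L(c)$ and $\delta=\tau^2$. When it succeeds, Corollary 4.2 gives the conclusion for every $L\in\mathcal A$. The number of examples is
$$O\Big(\tau^{-8}\Big(qn\log\frac1\tau+\log\frac{|\mathcal A|}\beta\Big)\Big),$$
which has the stated form by (1). □

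The number $p_L(c)$ can be computed with no further access to $f$, so it is the estimate promised in the introduction.

The theorem also applies to algorithms that output a $b$-bit string, or a list of such strings. For each string $y$, put into $\mathcal A$ the algorithm that checks whether $y$ was output. This estimates all $2^b$ probabilities at once, with $\log|\mathcal A|=b$. One cannot hope to reproduce the whole output distribution in statistical distance. An algorithm may output its entire transcript, and for a random $f$ this can contain related values that few examples do not supply.

## 6 The Majority Threshold Is Tight

Say that an algorithm using random examples *matches* $L$ if, for every Boolean $f$, it estimates $p_L(f)$ to within $1/20$ with probability at least $19/20$. After clipping to $[0,1]$, its mean output is within $1/10$ of $p_L(f)$. This has the following consequence.

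> $(\ast)$ Suppose that $L$ is matched with $m$ examples, and that the means of $p_L$ under two distributions on functions differ by at least $1/3$. Then the two resulting distributions on $m$ examples have statistical distance at least $1/3-1/5>1/10$.

We compare a uniformly random Boolean function with two other distributions. The first is a uniformly random Boolean function that ignores its first bit. Given the example points, the labels are independent and uniform in both cases unless two points agree on their last $n-1$ bits. So $m$ examples give statistical distance at most $m^2/N$.

For the second, let $\mathbb F=\mathbb F_{2^e}$, let $d\ge1$, and let $r=\lfloor n/(ed)\rfloor$. Read $x\in\Omega$ as vectors $x^1,\dots,x^d\in\mathbb F^r$ followed by unused bits. For a uniformly random $d$-linear form $\Lambda$ over $\mathbb F$, let
$$f_\Lambda(x)=(-1)^{\operatorname{Tr}\Lambda(x^1,\dots,x^d)},$$
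where $\operatorname{Tr}$ is the trace from $\mathbb F$ to $\mathbb F_2$. Estimates like the next one appear in [BHHKK20].

**Lemma 6.1.** *Let $u=\lfloor r/2\rfloor\ge1$. The statistical distance between $u^d$ examples of $f_\Lambda$ and $u^d$ examples of a uniformly random Boolean function is at most $d\,u^d\,|\mathbb F|^{-r/2}$.*

*Proof.* We claim that if a subspace $V\subseteq(\mathbb F^r)^{\otimes d}$ has dimension less than $u^d$, then
$$\Pr[x^1\otimes\cdots\otimes x^d\in V]\le d\,|\mathbb F|^{u-1-r}.$$
This is clear for $d=1$. For $d>1$, let $V_x=\{y:x\otimes y\in V\}$, and call $x\in\mathbb F^r$ *large* if $\dim V_x\ge u^{d-1}$. If there were $u$ linearly independent large vectors, the corresponding spaces $x\otimes V_x$ would form a direct sum of dimension at least $u^d$ inside $V$. So $x^1$ is large with probability at most $|\mathbb F|^{u-1-r}$. When it is not large, we apply induction to $V_{x^1}$. This proves the claim.

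By the claim and a union bound, the tensors of the $u^d$ example points are linearly independent except with probability $d\,u^d|\mathbb F|^{-r/2}$. When they are independent, the labels are independent and uniform in both experiments. □

The construction below queries a random low-degree curve, as in secret sharing [Sha79] and instance hiding [BF90].

**Theorem 6.2.** *Fix integers $1\le t<k$. There is a nonadaptive algorithm, with at most one query per oracle, that is $t$-out-of-$k$ covert with $t$ examples and error $0$, and such that matching it requires:*

- *$\Omega(2^{n/2})$ examples, if $t=1$;*
- *$\Omega(n^d)$ examples, where $d=\lfloor(k-2)/(t-1)\rfloor$, if $t\ge2$.*

*Proof.* For $t=1$, send a uniform $x$ to the first oracle and $x+e_1$ to the second, and accept if the answers agree. Each query is uniform. A function that ignores its first bit is always accepted, and a random function is accepted with probability $1/2$. By $(\ast)$, matching with $m$ examples requires $m^2/N>1/10$.

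For $t\ge2$, fix a field $\mathbb F=\mathbb F_{2^e}$ containing distinct elements $a_1,\dots,a_k$, and let $\lambda_i=\prod_{j\ne i}(a_i-a_j)^{-1}$. By Lagrange interpolation, $\sum_i\lambda_iP(a_i)=0$ for every polynomial $P$ of degree at most $k-2$.

Choose independent uniformly random polynomials $P_1,\dots,P_d$ of degree at most $t-1$, with coefficients in $\mathbb F^r$. Send to oracle $i$ the point
$$x_i=\big(\lambda_iP_1(a_i),\,P_2(a_i),\,\dots,\,P_d(a_i)\big),$$
with fresh random values for the unused bits. Accept if $\prod_if(x_i)=1$. Any $t$ of the queries are independent and uniform, which gives covertness.

For every $\Lambda$, the polynomial $P=\Lambda(P_1,\dots,P_d)$ has degree at most $d(t-1)\le k-2$. Hence $\sum_i\Lambda(x_i)=\sum_i\lambda_iP(a_i)=0$, and $f_\Lambda$ is always accepted. The queries are distinct except with probability $k^2/N$, so a random function is accepted with probability $1/2+o(1)$. By $(\ast)$ and Lemma 6.1, for large $n$ matching requires more than $u^d=\Omega(n^d)$ examples. □

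For $t\ge2$ we have $d\ge1$, and $d\ge2$ exactly when $t\le k/2$. Together with Theorem 5.1, this proves the table in Section 1.1. The same two distributions give lower bounds on covert algorithms themselves.

**Corollary 6.3.** *Let $k\ge3$, and let $n$ be sufficiently large. Let $L$ be a $q$-query algorithm that is $(k-1)$-out-of-$k$ covert with $s$ examples and error at most $1/(400ks)$. Suppose that $L$ accepts a uniformly random Boolean function with probability at most $1/3$.*

1. *If $L$ accepts every function that ignores its first bit with probability at least $2/3$, then $kqs\ge2^{\Omega(n)}$.*
2. *Let $2\le d\le n^{1/3}$. If $L$ accepts $(-1)^P$ with probability at least $2/3$ for every polynomial $P$ over $\mathbb F_2$ of degree at most $d$, then $kqs\ge n^{\Omega(d)}$.*

*Proof.* Here $k/(2t-k)\le3$, so Theorem 5.1 matches $L$ with $m=n\cdot(kqs)^{O(1)}$ examples. In the first case, $(\ast)$ gives $m=\Omega(2^{n/2})$.

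In the second case, use Lemma 6.1 with $\mathbb F=\mathbb F_2$. Then $r\ge\lfloor n^{2/3}\rfloor$, so $d\,u^d2^{-r/2}=o(1)$ and $u\ge n^{0.6}$. By $(\ast)$, we have $m>n^{0.6d}$. Thus $(kqs)^{O(1)}\ge n^{0.6d-1}\ge n^{d/10}$. □

For an affine space $A$ of characters, the subroutine of [HJ23] measures $\sum_{\gamma\in A}\hat f(\gamma)^k$. For $k\ge3$, the first part of the corollary shows that no efficient covert algorithm measures $\sum_{\gamma\in A}\hat f(\gamma)^2$ instead. Indeed, for $A=\{\gamma:\gamma_1=0\}$ this sum equals $\Pr_x[f(x)=f(x+e_1)]$. The second part should be compared with the $O(2^d)$ ordinary queries that suffice to test two disjoint subcubes of dimension $d+1$, as in [AKKLR05].

## A Estimation in Polynomial Space

The dictionary of Lemma 3.2 is not explicit. Here we replace it by a larger dictionary whose members have short names. The sampling step is a version of Maurey's empirical method.

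**Lemma A.1.** *Let $\kappa:\Omega^m\to[-1,1]$ be symmetric, let $0<\tau<1$, and let $R=\lceil8m/\tau^4\rceil$. Suppose that $h$ is bounded and $\langle\kappa,h^{\otimes m}\rangle>\tau^m$. Then there are an integer $0\le i<m$, points $x_{l,r}\in\Omega$ for $l\in[i]$ and $r\in[R]$, a tuple $y\in\Omega^{m-i-1}$, and a point $x_0\in\Omega$ such that the functions*
$$\varphi(x)=\mathop{\mathbb E}_{r_1,\dots,r_i\in[R]}\Big[\kappa(x_{1,r_1},\dots,x_{i,r_i},x,y)\prod_{l=1}^ih(x_{l,r_l})\Big], \tag{9}$$
$$g(x)=\operatorname{sign}(\varphi(x))\cdot\mathbf 1\big[\,|\varphi(x)|\ge|\varphi(x_0)|\,\big] \tag{10}$$
*satisfy $|\langle h,g\rangle|\ge\tau^2/64$.*

*Proof.* Let $\kappa_l$ be the function on $\Omega^{m-l}$ obtained by averaging the first $l$ arguments of $\kappa$ against $h$. Then $\|\kappa_0\|\le1$ and $\|\kappa_m\|>\tau^m$. Let $i$ be least with $\|\kappa_{i+1}\|>\tau^{i+1}$, so that $\|\kappa_l\|\le\tau^l$ for all $l\le i$.

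Choose the points $x_{l,r}$ independently and uniformly, and let $\hat\kappa(x,y)$ be the right side of (9). Its expectation is $\kappa_i$. Expand $\|\hat\kappa\|^2$ as an average over two index tuples in $[R]^i$, and consider a pair of tuples that agree in exactly $j$ positions. By the symmetry of $\kappa$, the expected inner product of the two terms is at most $\|\kappa_{i-j}\|^2$. Two tuples agree on a given set of $j$ positions with probability $R^{-j}$. Therefore
$$\mathbb E\|\hat\kappa-\kappa_i\|^2\le\sum_{j=1}^i\binom ijR^{-j}\tau^{2(i-j)}\le\tau^{2i}\sum_{j\ge1}\Big(\frac{\tau^2}8\Big)^j\le\frac{\tau^{2i+2}}4 .$$
Fix points for which $\|\hat\kappa-\kappa_i\|\le\tau^{i+1}/2$. Then $\|\hat\kappa\|\le2\tau^i$.

Averaging one argument against $h$ does not increase norms. So averaging the first argument of $\hat\kappa$ against $h$ gives a function of norm greater than $\tau^{i+1}/2\ge\frac\tau4\|\hat\kappa\|$. Hence for some $y$, the function $\varphi=\hat\kappa(\cdot,y)$ satisfies $|\langle h,\varphi\rangle|>\frac\tau4\|\varphi\|$.

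Finally, write $\varphi=\int_0^\infty g_v\,dv$, where $g_v=\operatorname{sign}(\varphi)\cdot\mathbf 1[|\varphi|\ge v]$. Let $v_0=8\|\varphi\|/\tau$. Markov's inequality gives $|\langle h,g_v\rangle|\le\|\varphi\|^2/v^2$, so the range $v>v_0$ contributes at most $\frac\tau8\|\varphi\|$ to $|\langle h,\varphi\rangle|$. Some $0<v\le v_0$ therefore has $|\langle h,g_v\rangle|\ge\tau^2/64$. Let $x_0$ minimize $|\varphi|$ on the support of $g_v$. □

Call a probabilistic polynomial-time oracle algorithm $L$ with a one-bit output *majority covert* if the following holds. On every input $z$, it is $t$-out-of-$k$ covert with $s$ examples and error negligible in $|z|$. Here $n,k,t,s$ are polynomially bounded and polynomial-time computable from $z$, and $t\ge(1/2+\Omega(1))k$. This includes the case $t=k-1$ with $k\ge3$.

**Theorem A.2.** *Let $L$ be majority covert, and let $1/\eta\ge2$ be an integer-valued polynomial in $|z|$. There is a deterministic polynomial-space algorithm that when given:*

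- *a sufficiently long input $z$, and*
- *polynomially many random examples of a Boolean function $f$,*

*outputs a number within $\eta$ of $p_{L(z)}(f)$ with all but $2^{-|z|}$ probability. Moreover, on every list of labeled points of the right length, its output is $p_{L(z)}(c)$ for some bounded $c$.*

*Proof.* By (1), $1/\tau$ is a polynomially bounded integer. Let $\delta=\tau^2/32$, and consider only bounded functions $c$ whose values are multiples of $\delta/2$. For these, the values of $h=(f-c)/2$ are multiples of $\delta/4$.

Replace each $\kappa$ from Proposition 4.1 by its average over all orderings of its arguments. This does not change $\langle\kappa,h^{\otimes m}\rangle$. A *name* consists of a type, the data $i,(x_{l,r}),y,x_0$ of Lemma A.1, and a multiple of $\delta/4$ in $[-1,1]$ to stand in for each value $h(x_{l,r})$. A name has polynomial length. Given $c$, it defines a function $g$ through (9) and (10).

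Let $G(c)$ be the set of named functions. By Proposition 4.1 and Lemma A.1, if $|p_{L(z)}(f)-p_{L(z)}(c)|>\eta$, then $|\langle f-c,g\rangle|\ge\delta$ for some $g\in G(c)$. We run the algorithm of Lemma 3.3 with these sets and output $p_{L(z)}(c)$. Named functions take values in $\{-1,0,1\}$, so the values of $c$ remain multiples of $\delta/2$. The numbers of rounds and examples are polynomial.

It remains to bound the space. We store $c$ as the list of names and signs chosen so far. Suppose that we have a subroutine that evaluates the current $c$. Consider the following quantities:

- $w(T)$, $\nu(T)$, and whether $T$ is good;
- the entries of $A_Z$ and the values of $\kappa$;
- the values of a named function, and $p_{L(z)}(c)$.

Each is defined from $L$ and $c$ by a constant number of nested operations. Each operation is a sum over $2^{\mathsf{poly}(|z|)}$ indices, a product of polynomially many terms, or a comparison. The terms of each sum are rationals with a common denominator of polynomial length. (The factor $N^{(b+b')/2}$ occurs an even number of times in $\kappa$, so we apply it at the end.)

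We can therefore search all names, and evaluate the next $c$, in polynomial space plus the space of one call to the subroutine. The polynomial is the same in every round, because the precision of $c$ is fixed. The recursion has polynomial depth, so the total space is polynomial. □

**Corollary A.3.** *Let $L$ be majority covert.*

1. *If $\mathsf P=\mathsf{PSPACE}$, then $p_{L(z)}(f)$ can be estimated to any inverse-polynomial accuracy in polynomial time from random examples of a Boolean $f$.*
2. *Suppose that $L$ verifies a language: on each member some Boolean $f$ is accepted with probability at least $2/3$, and on each non-member every Boolean $f$ is accepted with probability at most $1/3$. Then the language is in $\mathsf{PSPACE}$.*

*Proof.* For the first part, the estimate in Theorem A.2 has polynomial length. Each of its bits is a $\mathsf{PSPACE}$ predicate of $z$ and the examples.

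For the second part, take $\eta=1/10$. Run the estimator on every possible list of labeled points, and accept if some output exceeds $1/2$. On a member, some list gives at least $2/3-1/10$. On a non-member, every output has the form $p_{L(z)}(c)$. This is an average of acceptance probabilities of Boolean functions, so it is at most $1/3$. □
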